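\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\SR}{SR}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
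\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}

\begin{document}
\title{Scaling and lattice reduction find\\near-optimal bases for rational tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The slice rank and Strassen's support functionals are defined by searching for a basis in which a tensor has a favorable pattern of zeros.
Sakabe, Do\u{g}an, and Walter proved a minimax formula that equates the convex versions of such problems with convex programs over moment polytopes, and scaling algorithms approximate the values of these programs.
Numerical approximation does not by itself produce exact zeros, however.
We show that, for tensors with rational entries, a near-optimal basis can be found in polynomial time, by following the scaling algorithm with one lattice reduction in each factor.

Our results are the following:
\begin{itemize}
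\item A \emph{constructive minimax formula}. For a rational tensor and a convex symmetric $L$-Lipschitz objective with a first-order oracle, we compute a unimodular integer basis whose support is $\eps$-optimal among all complex bases. The algorithm is deterministic and polynomial in the input size and $L/\eps$. The output can require $\Omega(1/\eps)$ bits.
\item A polynomial-time algorithm that \emph{decomposes a rational $d$-tensor into slices}, using at most $d/2$ times the minimum number possible over $\CC$. For rational forms of fixed degree $d$ the ratio is $d$.
\item For every $d\ge3$, \emph{both ratios are optimal}, assuming the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$.
\item For rational tensors, polynomial-time algorithms that find near-optimal bases for the \emph{support functionals}, and exact \emph{destabilizing one-parameter subgroups} when the instability is at least inverse polynomial.
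\item A \emph{height bound}: for fixed order and fixed $\eps$, the above ratios are attained up to a factor $1+\eps$ by bases whose entries are polynomial in the dimension and the norm of the integer tensor.
\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}
There are two familiar ways to see that a matrix has low rank.
One can look at its singular values, or one can change bases until most of its rows vanish.
The second way gives more, since it exhibits the structure responsible for the low rank, and Gaussian elimination makes it just as efficient as the first.

Both viewpoints extend to a tensor $t\in\CC^{n_1}\ot\cdots\ot\CC^{n_d}$, on which $\GL\coloneqq\GL(n_1)\times\cdots\times\GL(n_d)$ acts by change of basis.
The spectral data are collected in the \emph{moment polytope} $\Delta(t)$, and the pattern of zeros in a basis $g$ is recorded by the \emph{support polytope} $\Omega(g\cdot t)$.
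Sakabe, Do\u{g}an, and Walter~\cite{SDW} proved that the two agree for the purposes of convex optimization: for every convex symmetric real-valued function $F$,
\begin{equation}\label{eq:minimax}
\min_{p\in\Delta(t)}F(p)=\max_{g\in\GL}\ \min_{p\in\Omega(g\cdot t)}F(p).
\end{equation}
The left-hand side can be approximated by scaling algorithms~\cite{DSW}.
The right-hand side asks for something of a different kind.
A generic change of basis gives a nonzero tensor full support, so an arbitrarily good approximation of an optimal basis may be worthless.
An exact one is a solution of a large system of polynomial equations of degree $d$.

In this paper we solve the right-hand side of~\eqref{eq:minimax}, to inverse polynomial accuracy in the objective, for tensors with rational entries.
After clearing denominators we may assume that the entries are integers, and we do so throughout.
Scaling makes the entries that ought to vanish exponentially small.
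Lattice reduction then replaces the scaled basis by an integer one, and an integer of absolute value less than one is zero.

We begin with the consequence for the slice rank (Section~\ref{intro:slice}), then state the general theorem (Section~\ref{intro:general}) and further applications (Section~\ref{intro:applications}).
Section~\ref{intro:outlook} describes what remains open.

\subsection{Near-optimal slice decompositions}\label{intro:slice}
A \emph{slice} is the tensor product of a vector in one factor with an arbitrary tensor in the other factors.
The \emph{slice rank} $\SR_\FF(t)$ is the least number of slices over the field $\FF$ with sum $t$.
It was introduced in connection with the cap set problem~\cite{ST}.
For a form $f$ of degree $d$, the slice rank $\SR_\FF(f)$ is the least $r$ such that $f=\ell_1f_1+\cdots+\ell_rf_r$ with linear forms $\ell_j$.
Equivalently, it is the least codimension of a linear subspace on which $f$ vanishes.
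For cubic forms this is the $h$-invariant of Davenport and Lewis~\cite{DL}.

Computing the slice rank is NP-hard~\cite{BILPS}.
Derksen's $G$-stable rank is within a factor $d/2$ of it and is the value of an optimization problem over $\Delta(t)$~\cite{Der}.
Scaling therefore gives a numerical estimate of the slice rank, but the estimate does not come with a decomposition.
To our knowledge, no polynomial-time algorithm was known to find a decomposition within any constant factor of the optimum, even for $d=3$.

\begin{thm}\label{thm:slice}
There are deterministic polynomial-time algorithms for the following tasks.
\begin{enumerate}
\item[(a)] Given an integer tensor $t$ of order $d\ge2$ as a full array, write it as a sum of at most $\frac d2\SR_\CC(t)$ slices with integer entries.
\item[(b)] For fixed $d\ge2$, given an integer form $f$ of degree $d$, write $f=\ell_1f_1+\cdots+\ell_rf_r$ over $\ZZ$, with $\ell_j$ linear and $r\le d\,\SR_\CC(f)$.
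\end{enumerate}
\end{thm}

These are the classical approximation ratios for vertex cover in $d$-partite and in general $d$-uniform hypergraphs.
Thus the search over all bases costs nothing in the ratio.
The converse holds as well.

\begin{thm}\label{thm:hard}
Fix $d\ge3$ and $\eps>0$, and assume the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$.
Then no randomized polynomial-time algorithm approximates the slice rank of integer $d$-tensors within a factor $d/2-\eps$, or that of integer forms of degree $d$ within a factor $d-\eps$.
This holds for both $\SR_\QQ$ and $\SR_\CC$.
\end{thm}

\subsection{A constructive classical-quantum correspondence}\label{intro:general}
Theorem~\ref{thm:slice} is an instance of a result about arbitrary objectives and more general actions.
A \emph{tensor representation of order at most $D$} is a direct sum of tensor products, each having at most $D$ factors chosen, with repetition, among the spaces $\CC^{n_i}$ and their duals.
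It is \emph{covariant} if no duals occur.
This includes the usual action on tensors, the action on forms, the left-right action on matrix tuples, and representations of quivers.
We write $\mu$ for the moment map and $n\coloneqq\max_in_i$.
Lipschitz constants refer to the $\ell^1$-norm.
We call $\gamma\in\GL$ an \emph{$\eps$-optimal basis} for $t$ and $F$ if
\[
\min_{p\in\Omega(\gamma\cdot t)}F(p)\ge\min_{p\in\Delta(t)}F(p)-\eps .
\]
By~\eqref{eq:minimax}, no complex basis beats such a $\gamma$ by more than $\eps$.

\begin{thm}[Constructive minimax formula]\label{thm:main}
Let $t\ne0$ be an integer vector in a tensor representation, let $F$ be a convex symmetric $L$-Lipschitz function given by a first-order oracle, and let $0<\eps\le L$.
In deterministic time polynomial in the input size and $L/\eps$, one can compute $g\in\GL(\QQ)$ and $\gamma\in\GL(\ZZ)$ such that
\[
\min_{p\in\Omega(\gamma\cdot t)}F(p)\ \ge\ F\bigl(\spec\mu(g\cdot t)\bigr)-\eps .
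\]
In particular, $\gamma$ is an $\eps$-optimal basis.
\end{thm}

The two outputs are near-optimal solutions of the two sides of~\eqref{eq:minimax}, and each certifies the other.
There are only finitely many supports.
Letting $\eps\to0$, we therefore see that for integer $t$ and Lipschitz $F$ the maximum in~\eqref{eq:minimax} is attained in $\GL(\ZZ)$.
In this case we also obtain a proof of the inequality ``$\le$'' in~\eqref{eq:minimax} that does not use the duality theorem of Hirai~\cite{Hir}, on which~\cite{SDW} relies.

If we only ask for existence, the same method gives very small bases.

\begin{thm}[Small near-optimal bases]\label{thm:small}
Let $t\ne0$ be an integer vector in a covariant tensor representation of order at most $D$, let $F$ be convex, symmetric and $L$-Lipschitz, and let $0<\eps\le L$.
Then there is an $\eps$-optimal basis consisting of nonsingular integer matrices whose rows have Euclidean norm at most $(2n^D\norm t)^{9L/\eps}$.
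\end{thm}

Efficient algorithms for finding bases were known for matrix tuples and related quiver problems.
They include the algebraic algorithm of Ivanyos, Qiao, and Subrahmanyam~\cite{IQS} and the method of Franks, Soma, and Goemans~\cite{FSG}, who round the output of operator scaling to an exact shrunk subspace.
The latter is the closest predecessor of our result.
Alman, Li, and Pratt~\cite{ALP} compute the support functionals of $3$-tensors from a Harder--Narasimhan filtration when one of the three weights is zero.
For general actions, Kempf~\cite{Kem} showed that optimal destabilizing flags are defined over the ground field when it is perfect.
Hirai and Sakabe~\cite{HS} showed that gradient flow recovers them in the limit.

The first stage of our algorithm is not new.
It is a version of the discretization, due to Do\u{g}an, Sakabe, and Walter~\cite{DSW}, of Hirai's generalized gradient flow~\cite{Hir}, in the tradition of~\cite{BGOWW,BFGOWW}.
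The second stage borrows two ideas from number theory.
Reducing a lattice with respect to a metric attached to a stable form is the standard way to make its coefficients small~\cite{SC}.
Using successive minima to turn small values of multilinear forms into zeros goes back to Davenport and Schmidt~\cite{Dav,Sch}.
Our contribution is the link between the stages, which is majorization.
The logarithmic lengths of a reduced basis are, up to a controlled error, majorized by the logarithmic singular values of the scaling.
Passing to a majorized vector can only decrease the Fenchel conjugate of $F$.
For this reason the rounding needs no spectral gap and no uniqueness of the optimum.

\subsection{Applications to tensor invariants}\label{intro:applications}
In this subsection, $t\in\ZZ^{n_1}\ot\cdots\ot\ZZ^{n_d}$ is nonzero, $d\ge2$, and $0<\eps\le1$.

\paragraph*{Support functionals}
Let $H$ be the Shannon entropy in natural units and let $\theta$ be a probability vector.
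Strassen's support functional~\cite{Str} is
\[
\zeta^\theta(t)\coloneqq\min_{g\in\GL}\ \max_{p\in\Omega(g\cdot t)}e^{\sum_i\theta_iH(p_i)} .
\]
By~\cite{SDW} it equals the quantum functional of~\cite{CVZ}.
Replacing the weighted sum by $\min_iH(p_i)$ gives the asymptotic slice rank $\widetilde{\SR}(t)$~\cite{SDW}.
Upper bounds on these quantities are proved by exhibiting a basis, and this step can now be automated.

\begin{cor}\label{cor:support}
Let $\theta$ be rational.
In time polynomial in the input size and $1/\eps$, one can compute $\gamma,\gamma'\in\GL(\ZZ)$ with
\[
\max_{p\in\Omega(\gamma\cdot t)}e^{\sum_i\theta_iH(p_i)}\le e^\eps\zeta^\theta(t),
\qquad
\max_{p\in\Omega(\gamma'\cdot t)}e^{\min_iH(p_i)}\le e^\eps\,\widetilde{\SR}(t).
\]
\end{cor}

\paragraph*{The null cone}
Tensor scaling infers that $t$ lies in the null cone from its own failure to converge~\cite{BGOWW}.
The Hilbert--Mumford criterion promises a direct witness, and we can find one.
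Let $p_0$ be the tuple of uniform distributions.

\begin{cor}\label{cor:null}
In time polynomial in the input size and $1/\eps$, one can compute either $g\in\GL(\QQ)$ with $\norm{\spec\mu(g\cdot t)-p_0}_2\le\eps$, or a one-parameter subgroup $\lambda$ of $\prod_i\SL(n_i)$, defined over $\ZZ$, with $\lim_{z\to0}\lambda(z)\cdot t=0$.
\end{cor}

\paragraph*{Linear spaces of small height}
We view $t$ as a multilinear form on row vectors.

\begin{cor}\label{cor:height}
The tensor $t$ vanishes on a product $W_1\times\cdots\times W_d$ of subspaces of total codimension at most $(1+\eps)\frac d2\SR_\CC(t)$, each spanned by integer vectors of norm at most $(2n^d\norm t)^{27/\eps}$.
Likewise, a nonzero integer form $f$ of degree $d$ in $n$ variables vanishes on a subspace of codimension at most $(1+\eps)d\,\SR_\CC(f)$ that is spanned by such vectors, where $t$ is now the tensor of $d$-th partial derivatives of $f$.
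\end{cor}

The exponent depends neither on the dimension nor on the slice rank.

\paragraph*{Large characteristic}
The decomposition of Theorem~\ref{thm:slice}(a) can be reduced modulo any prime.
It remains near-optimal once the prime is polynomially large.

\begin{thm}\label{thm:prime}
Let $q>n^d\norm t$ be a prime, and put $\kappa\coloneqq\log(n^d\norm t)/\log q$.
The decomposition computed in Theorem~\ref{thm:slice}(a) has fewer than
$\frac{d}{2(1-\kappa)}\SR_{\FF_q}(t)+\frac12$ slices.
\end{thm}

A height inequality that compares tensors at finite and infinite places, in a related spirit, appears in~\cite{ASR}.

\subsection{Outlook}\label{intro:outlook}
Our running time is polynomial in $1/\eps$, so we do not decide exact membership in moment polytopes or in the null cone in polynomial time.
For algorithms that write down the basis, a polynomial dependence on $1/\eps$ is unavoidable (Example~\ref{ex:squaring}).
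Our methods say nothing about small finite fields, where the slice rank has its best-known applications.
They also do not cover the partition rank in order four and higher.
We do not know whether constant-factor decompositions can be found efficiently in either setting.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:scaling} analyzes the scaling stage.
Section~\ref{sec:rounding} treats the rounding stage and proves Theorems~\ref{thm:main} and~\ref{thm:small}.
Section~\ref{sec:applications} proves the remaining results.

\section{Preliminaries}\label{sec:prelim}
Let $N\coloneqq n_1+\cdots+n_d$ and $\RR^N=\RR^{n_1}\times\cdots\times\RR^{n_d}$.
We regard tuples of matrices as block-diagonal matrices, with operator norm $\norm\cdot$ and trace norm $\norm\cdot_{\tr}$.
The groups $\GL(\QQ)$ and $\GL(\ZZ)$ consist of the tuples that are invertible over $\QQ$ and over $\ZZ$.
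Logarithms are natural.

\subsection{Representations and polytopes}
Let $\VV$ be a tensor representation of order at most $D$, where $D\ge1$.
Its standard basis $(e_\alpha)$ is orthonormal.
Each $e_\alpha$ has a \emph{weight} $\omega_\alpha\in\ZZ^N$ with $\norm{\omega_\alpha}_1\le D$, defined by
$e^{\diag s}\cdot e_\alpha=e^{\ip{\omega_\alpha,s}}e_\alpha$.
The group $\GL(\ZZ)$ preserves integer vectors.
If $\VV$ is covariant, then so does every tuple of integer matrices, and all weights are nonnegative.
The input size is at least $\dim\VV+N+D+\log\norm t$.

Let $\Pi$ be the induced action of the Lie algebra.
For Hermitian $X$ the operator $\Pi(X)$ is Hermitian, and $e^X\cdot v=e^{\Pi(X)}v$.
We have
\begin{equation}\label{eq:norms}
\norm{\Pi(X)}\le D\norm X,\qquad
\norm{b\cdot v}\le\max(\norm b,\norm{b^{-1}})^D\norm v\quad(b\in\GL).
\end{equation}
For $v\ne0$, the \emph{moment map} $\mu(v)$ is the Hermitian tuple with $\tr[\mu(v)X]=\ip{v,\Pi(X)v}/\norm v^2$ for all Hermitian tuples $X$.
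If $v$ is rational, then $\mu(v)$ is rational and symmetric.
We write $\spec$ for the eigenvalues, sorted decreasingly in each block, and set
\[
\Delta(t)\coloneqq\overline{\{\spec\mu(g\cdot t)\mid g\in\GL\}},\qquad
\supp(t)\coloneqq\{\omega_\alpha\mid t_\alpha\ne0\},\qquad
\Omega(t)\coloneqq\conv\supp(t).
\]
Formula~\eqref{eq:minimax} holds for all these representations~\cite{SDW}.

\subsection{Majorization}
We write $y\prec z$ if $y=Mz$, where $M$ is a convex combination of permutations that preserve the blocks.
Equivalently, $y$ is majorized by $z$ in every block.
For $g\in\GL$, let $\sigma(g)\in\RR^N$ list the logarithms of the singular values, sorted decreasingly in each block.
We use three standard facts~\cite{Bha,MOA}.
\begin{itemize}
\item[(M1)] $\sigma(g_1\cdots g_K)\prec\sigma(g_1)+\cdots+\sigma(g_K)$.
\item[(M2)] For Hermitian $A,B$, we have $\norm{\spec A-\spec B}_\infty\le\norm{A-B}$ and $\norm{\spec A-\spec B}_1\le\norm{A-B}_{\tr}$.
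\item[(M3)] Suppose that, in each block and for each $k$, the sum of the $k$ largest entries of $y$ is at most that of $z$. Then $y\le y'\prec z$ for some $y'$.
\end{itemize}

\subsection{Convex functions}
A function $F\colon\RR^N\to\RR$ is \emph{symmetric} if it is invariant under permutations within each block.
Let $F$ be convex, symmetric and $L$-Lipschitz.
Its conjugate $F^*(h)\coloneqq\sup_p\ip{p,h}-F(p)$ is convex and symmetric, so $h\prec h'$ implies $F^*(h)\le F^*(h')$.
A \emph{$\delta$-subgradient} at $p$ is a vector $h$ with
\[
F(p)+F^*(h)\le\ip{p,h}+\delta .
\]
Since $F^*(h)$ is then finite, $\norm h_\infty\le L$.
A \emph{first-order oracle} receives rational $p$ and $\delta>0$.
It returns rational approximations, with entrywise error at most $\delta$, of $F(p)$ and of some $\delta$-subgradient at $p$.
All the functions in our applications have polynomial-time oracles.

\subsection{Lattices}
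For a rational invertible matrix $g$, the LLL algorithm~\cite{LLL} computes in polynomial time a unimodular integer matrix $\gamma$ such that
\begin{equation}\label{eq:lll}
g=Q\,a\,U\gamma,\qquad |U_{ij}|\le\tfrac12\quad\text{and}\quad a_i\le2^{(j-i)/2}a_j\quad(i<j).
\end{equation}
Here $Q$ is orthogonal, $a=\diag(a_1,a_2,\dots)$ is positive, and $U$ is unipotent upper triangular.
The columns of $g\gamma^{-1}$ are the reduced basis, and the $a_j$ are their Gram--Schmidt lengths.

We write $\lambda_j(\Lambda)$ for the successive minima of a lattice $\Lambda$ of rank $m$, and $\Lambda^*$ for its dual.
Banaszczyk's transference theorem~\cite{Ban} states that
\begin{equation}\label{eq:transference}
\lambda_{m+1-j}(\Lambda)\,\lambda_j(\Lambda^*)\le m\qquad(1\le j\le m).
\end{equation}
Finally, the wedge product of linearly independent integer vectors $v_1,\dots,v_k$ has norm at least one.
Hence
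\begin{equation}\label{eq:wedge}
\norm{gv_1\wedge\cdots\wedge gv_k}\ \ge\ \text{the product of the $k$ smallest singular values of $g$}.
\end{equation}

\section{Scaling with control of the singular values}\label{sec:scaling}
In this section $t\ne0$ is an integer vector in $\VV$, and $F$ is convex, symmetric and $1$-Lipschitz.
Fix a power of two $\delta\le1/2$ and an integer $K\ge1$.
Put $\eta\coloneqq\delta/4$ and $T\coloneqq K\eta$.
Starting from $g_0=I$, perform the following steps for $k=0,\dots,K-1$.
\begin{enumerate}
\item Compute $\mu_k\coloneqq\mu(g_k\cdot t)$.
\item Find $p_k\in\QQ^N$ and a rational approximation of an orthogonal tuple $O_k$ such that $\norm{\mu_k-O_k\diag(p_k)O_k^{\mathsf T}}_{\tr}\le\delta$.
\item Query the oracle to approximate $F(p_k)$ and a $\delta$-subgradient $h_k$ at $p_k$.
\item Compute a symmetric dyadic tuple $A_k$ with $\norm{A_k-O_k\diag(h_k)O_k^{\mathsf T}}\le\delta$, and set $g_{k+1}\coloneqq(I-\eta A_k)g_k$.
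\end{enumerate}
Steps 2 to 4 need only inverse polynomial precision.
Step 2 asks for a small backward error, so it does not depend on eigenvalue gaps and can be done, for instance, by Jacobi's method.
The entries of $A_k$ can be taken to have $O(\log(N/\delta))$ bits.
Thus $g_k$ has entries of $O(k\log(N/\delta))$ bits, and both $g_k$ and $\mu_k$ are computed exactly.
The total time is polynomial in the input size, $K$ and $1/\delta$.

Set
\[
F_{\min}\coloneqq\min_{0\le k<K}F(\spec\mu_k)\ \ge\ \min_{p\in\Delta(t)}F(p).
\]

\begin{prop}\label{prop:scaling}
There are $\bar h,\bar y\in\RR^N$ with $\norm{\bar h-\bar y}_\infty\le2\delta$ and $F^*(\bar h)<\infty$ such that
\begin{enumerate}
\item[(a)] $\log\norm{g_K\cdot t}\le\log\norm t-T\bigl(F_{\min}+F^*(\bar h)-6D^2\delta\bigr)$,
\item[(b)] $\sigma(g_K^{-1})\prec T\bar y$,
\item[(c)] $\norm{g_K}\le e^{2T}$ and $\norm{g_K^{-1}}\le e^{2T}$.
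\end{enumerate}
\end{prop}
\begin{proof}
Let $Y_k\coloneqq O_k\diag(h_k)O_k^{\mathsf T}$.
Then $\norm{Y_k}\le1$ and $\norm{A_k}\le3/2$, so we can write $I-\eta A_k=e^{-\eta X_k}$ with $X_k$ symmetric.
The bound $|\log(1-x)+x|\le x^2$ for $|x|\le1/2$ gives $\norm{X_k-A_k}\le\eta\norm{A_k}^2\le\delta$.
Hence
\[
\norm{X_k-Y_k}\le2\delta,\qquad\norm{X_k}\le2 .
\]
Define $\bar h\coloneqq\frac1K\sum_k\spec Y_k$ and $\bar y\coloneqq\frac1K\sum_k\spec X_k$.
By (M2), $\norm{\bar h-\bar y}_\infty\le2\delta$.
Since $g_K^{-1}=e^{\eta X_0}\cdots e^{\eta X_{K-1}}$, part (b) follows from (M1), and part (c) follows from $\norm{X_k}\le2$.

For (a), let $Z$ be a random variable whose law is the spectral measure of $\Pi(X_k)$ in the unit vector $g_k\cdot t/\norm{g_k\cdot t}$.
It has mean $\tr[\mu_kX_k]$, and $|Z|\le2D$ by~\eqref{eq:norms}.
Hoeffding's lemma gives
\begin{equation}\label{eq:step}
\log\frac{\norm{g_{k+1}\cdot t}}{\norm{g_k\cdot t}}
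=\frac12\log\mathbb E\,e^{-2\eta Z}
\le-\eta\tr[\mu_kX_k]+4\eta^2D^2
=-\eta\bigl(\tr[\mu_kX_k]-D^2\delta\bigr).
\end{equation}
We now use, in this order, the bound~\eqref{eq:norms}, the choice of $p_k$, the choice of $h_k$, and (M2):
\begin{align*}
\tr[\mu_kX_k]
&\ge\tr[\mu_kY_k]-2D\delta
\ge\ip{p_k,h_k}-(2D+1)\delta\\
&\ge F(p_k)+F^*(h_k)-(2D+2)\delta
\ge F(\spec\mu_k)+F^*(h_k)-(2D+3)\delta .
\end{align*}
Insert this in~\eqref{eq:step} and sum over $k$.
Part (a) follows because $D^2+2D+3\le6D^2$ and, by symmetry and convexity, $F^*(\bar h)\le\frac1K\sum_kF^*(h_k)$.
\end{proof}

The next lemma says what the rounding stage has to supply.

\begin{lem}\label{lem:certificate}
Suppose that $\gamma\in\GL$, $z\in\RR^N$ and $R\ge0$ satisfy, for $g=g_K$,
\begin{equation}\label{eq:rounded}
z\prec\sigma(g^{-1}),\qquad
\ip{\omega,z}\ge-\log\norm{g\cdot t}-R\quad\text{for all }\omega\in\supp(\gamma\cdot t).
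\end{equation}
Then
\[
\min_{p\in\Omega(\gamma\cdot t)}F(p)\ \ge\ F_{\min}-8D^2\delta-\frac{\log\norm t+R}{T}.
\]
\end{lem}
\begin{proof}
By Proposition~\ref{prop:scaling}(b), $z=TM\bar y$ for a convex combination $M$ of block permutations.
Put $h\coloneqq M\bar h$.
Then $F^*(h)\le F^*(\bar h)$ and $\norm{h-z/T}_\infty\le2\delta$.
Every $p\in\Omega(\gamma\cdot t)$ satisfies $\norm p_1\le D$ and the linear inequality in~\eqref{eq:rounded}.
Therefore
\[
F(p)\ge\ip{p,h}-F^*(h)\ge-\frac{\log\norm{g_K\cdot t}+R}{T}-2D\delta-F^*(\bar h).
\]
Now apply Proposition~\ref{prop:scaling}(a). The terms $F^*(\bar h)$ cancel.
\end{proof}

\section{From scalings to integer bases}\label{sec:rounding}
We show that~\eqref{eq:rounded} can always be achieved with a loss $R$ that does not depend on $g$.
This loss is divided by $T$ in Lemma~\ref{lem:certificate}, so the exponential approximation factor of the LLL algorithm only costs polynomially many scaling steps.

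\begin{lem}\label{lem:factor}
Let $g$ be an invertible rational $m\times m$ matrix, and let $\gamma$ be as in~\eqref{eq:lll}.
Then $g=b\,e^{\diag s}\gamma$ for some $b$ and $s$ with $\norm b,\norm{b^{-1}}\le e^{2m}$ and $s\prec\sigma(g)$.
\end{lem}
\begin{proof}
For $0\le k\le m$, let $\varphi(k)\coloneqq\sum_{j\le k}\log a_j$, and let $\psi(k)$ be the sum of the $k$ smallest entries of $\sigma(g)$.
Applying~\eqref{eq:wedge} to the first $k$ columns of $\gamma^{-1}$ gives $\psi\le\varphi$.
Equality holds at $0$ and at $m$, since $|\det\gamma|=1$.
Let $\hat\varphi$ be the greatest convex minorant of $\varphi$.
As $\psi$ is convex, we have $\psi\le\hat\varphi\le\varphi$.
The increments $s_j\coloneqq\hat\varphi(j)-\hat\varphi(j-1)$ are nondecreasing, so these inequalities say that $s\prec\sigma(g)$.

We claim that
\begin{equation}\label{eq:close}
|s_j-\log a_j|\le\tfrac m2\log2 .
\end{equation}
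Let $u<j\le v$ be consecutive points at which $\hat\varphi=\varphi$.
Between them, $\hat\varphi$ is affine with slope $s_j$.
Since $\varphi(j)-\varphi(u)\ge(j-u)s_j$, some $i\le j$ has $\log a_i\ge s_j$.
Since $\varphi(v)-\varphi(j-1)\le(v-j+1)s_j$, some $i'\ge j$ has $\log a_{i'}\le s_j$.
Comparing $a_j$ with $a_i$ and $a_{i'}$ by~\eqref{eq:lll} proves~\eqref{eq:close}.

The entries of $U$ and $U^{-1}$ on the $k$-th superdiagonal have absolute value at most $(3/2)^k$.
For $U^{-1}$ this follows by induction on $k$.
By~\eqref{eq:lll}, the corresponding entries of $aU^{\pm1}a^{-1}$ are at most $(3/\sqrt2)^k$.
Summing over the superdiagonals gives $\norm{aU^{\pm1}a^{-1}}\le3^m$.
Thus
\[
b\coloneqq Q\,(aUa^{-1})\,(ae^{-\diag s})
\]
satisfies $g=b\,e^{\diag s}\gamma$ and $\norm{b^{\pm1}}\le(3\sqrt2)^m\le e^{2m}$.
\end{proof}

\begin{prop}[Efficient rounding]\label{prop:lll}
Given $g\in\GL(\QQ)$, one can compute in polynomial time $\gamma\in\GL(\ZZ)$ such that~\eqref{eq:rounded} holds for some $z$, with $R=2nD$.
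\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:factor} in each block, and put $z\coloneqq-s$.
Then $z\prec\sigma(g^{-1})$.
The vector $\gamma\cdot t$ has integer coordinates.
If its coordinate $\alpha$ is nonzero, then by~\eqref{eq:norms}
\[
e^{\ip{\omega_\alpha,s}}
\le\bigl|(e^{\diag s}\gamma\cdot t)_\alpha\bigr|
\le\norm{b^{-1}g\cdot t}
\le e^{2nD}\norm{g\cdot t}.
\]
Taking logarithms gives~\eqref{eq:rounded}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Dividing $F$ and $\eps$ by $L$, we may assume that $L=1$.
Let $\delta$ be the largest power of two not exceeding $\eps/(24D^2)$.
Choose $K$ such that $T\ge2(\log\norm t+2nD)/\eps$, which is possible with
\[
K=O\bigl(D^2(\log\norm t+nD)/\eps^2\bigr).
\]
Run the iteration of Section~\ref{sec:scaling}, and obtain $\gamma$ from $g_K$ by Proposition~\ref{prop:lll}.
Lemma~\ref{lem:certificate} gives
\[
\min_{p\in\Omega(\gamma\cdot t)}F(p)\ge F_{\min}-8D^2\delta-\eps/2 .
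\]
The value returned by the oracle in round $k$ is within $2\delta$ of $F(\spec\mu_k)$.
Let $g$ be the iterate $g_k$ for which this value is least.
Then $F(\spec\mu(g\cdot t))\le F_{\min}+4\delta$.
The theorem follows from $8D^2\delta+4\delta\le\eps/2$.
\end{proof}

Using successive minima in place of an LLL-reduced basis lowers the loss from linear to logarithmic in $n$.

\begin{prop}[Rounding by successive minima]\label{prop:minima}
Let $\VV$ be covariant and $g\in\GL(\QQ)$.
There is a tuple $\gamma$ of nonsingular integer matrices, with rows of norm at most $\norm g\norm{g^{-1}}$, such that~\eqref{eq:rounded} holds for some $z$, with $R=D\log n$.
\end{prop}
\begin{proof}
Write $g^{(i)}$ for the blocks of $g$, and let $\Lambda_i$ be the lattice generated by the rows of $(g^{(i)})^{-1}$.
Choose a nonsingular integer matrix $\gamma^{(i)}$ such that the $j$-th row of $\gamma^{(i)}(g^{(i)})^{-1}$ has norm $\lambda_{ij}\coloneqq\lambda_j(\Lambda_i)$.
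Since $\lambda_{ij}\le\norm{g^{-1}}$, the rows of $\gamma^{(i)}$ have norm at most $\norm g\norm{g^{-1}}$.

The dual lattice is $g^{(i)}\ZZ^{n_i}$.
By~\eqref{eq:wedge} and Hadamard's inequality, the product of its first $k$ minima is at least the product of the $k$ smallest singular values of $g^{(i)}$.
By~\eqref{eq:transference}, the product of the $k$ largest numbers $\lambda_{ij}/n$ in block $i$ is then at most the product of the $k$ largest singular values of $(g^{(i)})^{-1}$.
So (M3) provides $z\prec\sigma(g^{-1})$ with $\log\lambda_{ij}\le z_{ij}+\log n$.

A coordinate of the integer vector $\gamma\cdot t=(\gamma g^{-1})\cdot(g\cdot t)$ is the pairing of one direct summand of $g\cdot t$ with a tensor product of rows of $\gamma g^{-1}$.
If this coordinate is nonzero and has weight $\omega\ge0$, the Cauchy--Schwarz inequality gives
\[
1\le\norm{g\cdot t}\prod_{i,j}\lambda_{ij}^{\omega_{ij}}\le\norm{g\cdot t}\,n^De^{\ip{\omega,z}} .\qedhere
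\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Assume that $L=1$, and choose $\delta$ as before.
No computability is required, so any first-order oracle will do.
Put $S\coloneqq\log(2n^D\norm t)$, and take the least $K$ with $T\ge2S/\eps$.
By Proposition~\ref{prop:minima} and Lemma~\ref{lem:certificate}, rounding $g_K$ gives an $\eps$-optimal basis.
By Proposition~\ref{prop:scaling}(c), its rows have norm at most $e^{4T}$.
Finally, $4T\le8S/\eps+\delta\le9S/\eps$.
\end{proof}

\begin{exa}[The output can have $\Omega(1/\eps)$ bits]\label{ex:squaring}
Let $V_0=\cdots=V_k=\CC^2$, each with its own copy of $\GL(2)$.
Let $t$ be the direct sum of the vector $v_0=(1,2)\in V_0$, the coordinatewise multiplications $m_j\in V_j\ot V_{j-1}^*\ot V_{j-1}^*$ for $1\le j\le k$, and the determinant in $V_k^*\ot V_k^*$.
The input size is $O(k)$.
Put $v_j\coloneqq m_j(v_{j-1},v_{j-1})=(1,2^{2^j})$ and $F\coloneqq\norm\cdot_1$.

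Use the basis $(v_j,e_2)$ of $V_j$, and let $h$ have $j$-th block $(2^{j+1}-1,\ 2^{j+1}-2^{k+2})$.
The products $m_j(v_{j-1},e_2)$ and $m_j(e_2,e_2)$ are multiples of $e_2$.
It follows that $\ip{\omega,h}\ge1$ for every weight $\omega$ in the support of $t$ in these bases.
Since $\norm h_\infty\le2^{k+2}$, formula~\eqref{eq:minimax} gives $\min_{\Delta(t)}F\ge2^{-k-2}$.

Now let $\gamma$ be an $\eps$-optimal tuple of integer matrices, with $\eps=2^{-k-3}$.
Then $0\notin\Omega(\gamma\cdot t)$, so some $h'$ has $\ip{\omega,h'}>0$ on $\supp(\gamma\cdot t)$.
By induction on $j$, the vector $\gamma^{(j)}v_j$ is supported on coordinates where $h'$ is positive.
The determinant forces $h'_{k,1}+h'_{k,2}<0$.
Hence one row of $\gamma^{(k)}$ annihilates $v_k$, and this row has an entry of absolute value at least $2^{2^k}=2^{1/(8\eps)}$.
\end{exa}

\section{Applications and connections}\label{sec:applications}
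\subsection{Fractional covers and the $G$-stable rank}
We treat two actions together.
The first is the action of $\GL$ on $d$-tensors.
The second is the action of $\GL(n)$ on $(\CC^n)^{\ot d}$, where a form $f$ is represented by its tensor $t$ of $d$-th partial derivatives.
In the second case we write $\SR_\FF(t)$ for $\SR_\FF(f)$.

A \emph{cover} of $t$ is a set $C\subseteq\{1,\dots,N\}$ such that each $\omega\in\supp(t)$ has a nonzero entry in $C$.
The coordinates of $\gamma\cdot t$ are the values of $t$ on tuples of rows of $\gamma$.
So $C$ covers $\gamma\cdot t$ exactly when $t$ vanishes on the subspaces spanned by the rows outside $C$.
Given such a cover, we group the terms of $\gamma\cdot t$ (or the monomials of the transformed form) by an index in $C$, and apply $\gamma^{-1}$.
This gives a decomposition of length at most $|C|$, which is defined over $\ZZ$ if $\gamma\in\GL(\ZZ)$.
Conversely, every decomposition gives a cover in a suitable basis.
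Define
\[
\tau^f(t)\coloneqq\min\Bigl\{\sum_{x=1}^Nu_x\ \Big|\ u\ge0,\ \ip{\omega,u}\ge1\text{ for all }\omega\in\supp(t)\Bigr\},
\qquad
\tau^*(t)\coloneqq\min_{g\in\GL}\tau^f(g\cdot t).
\]
Then $\tau^*(t)\le\SR_\CC(t)\le N$.
For the first action, $\tau^*(t)$ is the $G$-stable rank~\cite{Der}.

For $\rho>0$, consider the convex symmetric $1$-Lipschitz function
\[
F_\rho(p)\coloneqq\sum_{x=1}^N\max(p_x-1/\rho,\,0).
\]

\begin{lem}\label{lem:cover}
We have $\min_{\Delta(t)}F_\rho\ge1-\tau^*(t)/\rho$.
If $\min_{\Omega(\gamma\cdot t)}F_\rho>0$, then $\tau^f(\gamma\cdot t)<\rho$.
\end{lem}
\begin{proof}
Let $g$ and $u$ attain $\tau^*(t)$.
The weights are nonnegative integer vectors, so $u\in[0,1]^N$.
For $p\in\Omega(g\cdot t)$ we get
\[
F_\rho(p)\ge\sum_xu_x(p_x-1/\rho)\ge1-\tau^*(t)/\rho .
\]
The first claim now follows from~\eqref{eq:minimax}.

Suppose that $\tau^f(\gamma\cdot t)\ge\rho$.
By linear programming duality, there are $y_\omega\ge0$, for $\omega\in\supp(\gamma\cdot t)$, such that $\sum y_\omega\ge\rho$ and all entries of $\sum y_\omega\omega$ are at most one.
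Dividing by $\sum y_\omega$ gives a point of $\Omega(\gamma\cdot t)$ at which $F_\rho$ vanishes.
\end{proof}

\begin{prop}\label{prop:gstable}
For $0<\eps\le1$, one can compute $\gamma\in\GL(\ZZ)$ with $\tau^f(\gamma\cdot t)<\tau^*(t)+\eps$, in time polynomial in the input size and $1/\eps$.
\end{prop}
\begin{proof}
For each multiple $\rho$ of $\eps/2$ in $(0,N+1]$, apply Theorem~\ref{thm:main} to $F_\rho$ with accuracy $\eps/(4N+4)$.
Compute $\tau^f$ for each resulting basis by linear programming, and keep the best basis.
One of these $\rho$ satisfies $\tau^*(t)+\eps/2\le\rho\le\tau^*(t)+\eps$.
For this $\rho$, Lemma~\ref{lem:cover} gives $\min_{\Delta(t)}F_\rho\ge\eps/(2N+2)$.
Hence $\min_{\Omega(\gamma\cdot t)}F_\rho>0$, and so $\tau^f(\gamma\cdot t)<\rho$.
\end{proof}

\subsection{Slice decompositions}
Part (a) of the next lemma is Lov\'asz's theorem on covers of $d$-partite hypergraphs, see~\cite{AHK}.
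We include the short proof.

\begin{lem}\label{lem:lovasz}
In polynomial time one can find a cover of $t$ of size at most (a) $\frac d2\tau^f(t)$ for tensors, and (b) $d\,\tau^f(t)$ for forms.
\end{lem}
\begin{proof}
Let $u$ attain $\tau^f(t)$.
For (b), take $C=\{x\mid u_x\ge1/d\}$.

For (a), split the $d$ factors into pairs and at most one triple.
Let $s$ be uniform in $[0,1)$, and write $\{\cdot\}$ for the fractional part.
Assign the numbers $(s,1-s)$ to each pair and $(s,\{s+\frac12\},1-\{2s\})$ to the triple.
Each of these numbers is uniform in $[0,1]$, and their total is always $d/2$.
Multiplying by $2/d$ gives thresholds $c_1,\dots,c_d$ with sum one.
So $C=\{(i,j)\mid u_{ij}\ge c_i\}$ is a cover, and its expected size is at most $\frac d2\tau^f(t)$.
As $s$ varies, $C$ changes $O(N)$ times, so we can try all possibilities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slice}]
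We may assume that the input is nonzero.
Apply Proposition~\ref{prop:gstable} with $\eps=1/d$, and then Lemma~\ref{lem:lovasz} to $\gamma\cdot t$.
For tensors we obtain a cover with
\begin{equation}\label{eq:output}
|C|<\tfrac d2\,\tau^*(t)+\tfrac12\le\tfrac d2\SR_\CC(t)+\tfrac12 .
\end{equation}
Since $2|C|$ and $d\SR_\CC(t)$ are integers, $|C|\le\frac d2\SR_\CC(t)$.
For forms we obtain $|C|<d\SR_\CC(f)+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:height}]
Let $\rho\coloneqq(1+\eps)\SR_\CC(t)$.
By Lemma~\ref{lem:cover}, $\min_{\Delta(t)}F_\rho\ge\eps/2$.
Theorem~\ref{thm:small}, with accuracy $\eps/3$, gives $\gamma$ with rows of the required norm and $\min_{\Omega(\gamma\cdot t)}F_\rho>0$.
Thus $\tau^f(\gamma\cdot t)<\rho$.
Take the spans of the rows outside the cover given by Lemma~\ref{lem:lovasz}.
\end{proof}

\subsection{Hardness of approximation}
The slice rank of a tensor can be much smaller than the vertex cover number $\tau$ of its support.
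We prevent this by replacing each edge with a large random block.

\begin{prop}\label{prop:blowup}
Fix $d\ge3$ and $0<\beta<1$.
Given a $d$-partite $d$-uniform hypergraph $\HH$, with its partition, one can construct in randomized polynomial time an integer $k$ and an integer $d$-tensor $t$ such that, with probability at least $2/3$,
\[
(1-\beta)k\,\tau(\HH)\le\SR_\CC(t)\le\SR_\QQ(t)\le k\,\tau(\HH).
\]
The same holds for arbitrary $d$-uniform hypergraphs, with an integer form of degree $d$ in place of $t$.
\end{prop}
\begin{proof}
Let $\HH$ have $m$ vertices.
Put $k\coloneqq\lfloor m^2/\beta^d\rfloor+1$, and introduce $k$ variables for each vertex, so $M\coloneqq mk$ in all.
Since $d\ge3$, we have $(\beta k)^d>M^2$.
Let $\mathcal C$ be the span of the monomials obtained by choosing an edge and one variable for each of its vertices.
Its elements are forms of degree $d$.
In the partite case we view them as $d$-tensors.
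Every rational element of $\mathcal C$ has slice rank at most $k\,\tau(\HH)$ over $\QQ$.

For the lower bound, consider a subspace $W\subseteq\CC^M$.
In the partite case we take only subspaces of the form $W=W_1\oplus\cdots\oplus W_d$.
In both cases, the slice rank is the least codimension of such a $W$ on which the form vanishes.
Let $J$ be the set of pivot variables in the reduced echelon form of $W$.
These variables are linear coordinates on $W$.
The subspaces with a given $J$ are parametrized by an affine space of dimension at most $M^2$.

Call $J$ \emph{large} if some edge has at least $\beta k$ pivots at each of its vertices.
If $J$ is not large, the vertices with fewer than $\beta k$ pivots cover $\HH$.
Then $W$ has codimension at least $(1-\beta)k\,\tau(\HH)$.
So it suffices to show that a random element of $\mathcal C$ vanishes on no $W$ whose pivot set is large.

Fix a large $J$.
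At least $(\beta k)^d$ of the monomials spanning $\mathcal C$ involve only pivots, and their restrictions to $W$ are linearly independent.
So the elements that vanish on a given $W$ form a subspace of $\mathcal C$ of codimension greater than $M^2$.
The variety of pairs $(W,f)$ with pivot set $J$ and $f|_W=0$ therefore has dimension less than $\dim\mathcal C$.
It is defined by equations of degree at most $d+1$ in at most $A\coloneqq M^2+\dim\mathcal C$ variables.
By the B\'ezout inequality~\cite{Hei}, the degrees of its irreducible components sum to at most $(d+1)^A$.
Hence its projection to $\mathcal C$ lies in a hypersurface of degree at most $(d+1)^A$.

There are at most $2^M$ sets $J$.
Choose the coefficients independently and uniformly from $\{1,\dots,3\cdot2^M(d+1)^A\}$.
They have polynomially many bits.
By the Schwartz--Zippel lemma, all these hypersurfaces are avoided with probability at least $2/3$.
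\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Under the Unique Games Conjecture, for $d\ge3$ and every $\eps'>0$, it is NP-hard to approximate vertex cover within $d/2-\eps'$ in $d$-partite $d$-uniform hypergraphs with a given partition~\cite{GSS}, and within $d-\eps'$ in $d$-uniform hypergraphs~\cite{KR}.
By Proposition~\ref{prop:blowup}, a factor-$c$ approximation of the slice rank gives a randomized factor-$c/(1-\beta)$ approximation of vertex cover.
Choose $\beta$ sufficiently small.
\end{proof}

\subsection{Support functionals and the null cone}
\begin{proof}[Proof of Corollary~\ref{cor:support}]
The entropy is not Lipschitz, so we truncate its slope.
Choose an integer $B\ge2$ with $ne^{-B}\le\eps/2$ and $B=O(\log(2n/\eps))$, and let
\[
\phi(x)\coloneqq\max_{-B\le y\le0}\bigl(x(1+y)-e^y\bigr).
\]
This function is convex and $B$-Lipschitz on $\RR$.
It equals $x\log x$ on $[e^{-B},1]$, and $0\le x\log x-\phi(x)\le e^{-B}$ on $[0,1]$.
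Put $F(p)\coloneqq\sum_i\theta_i\sum_j\phi(p_{ij})$.
On tuples of probability vectors,
\[
F(p)\le-\sum_i\theta_iH(p_i)\le F(p)+\eps/2 .
\]
Let $\gamma$ be an $\eps/2$-optimal basis for $F$.
Then the maximum of $\sum_i\theta_iH(p_i)$ over $\Omega(\gamma\cdot t)$ exceeds its maximum over $\Delta(t)$ by at most $\eps$.
The latter maximum is $\log\zeta^\theta(t)$ by~\cite{SDW}.
For $\gamma'$, argue in the same way with $F(p)\coloneqq\max_i\sum_j\phi(p_{ij})$, using $\log\widetilde{\SR}(t)=\max_{p\in\Delta(t)}\min_iH(p_i)$ from~\cite{CVZ}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:null}]
Apply Theorem~\ref{thm:main} to $F(p)=\norm{p-p_0}_2$.
If $p_0\in\Omega(\gamma\cdot t)$, then $F(\spec\mu(g\cdot t))\le\eps$, and we return $g$.
Otherwise, linear programming gives $h\in\ZZ^N$ with $\ip{\omega-p_0,h}>0$ for all $\omega\in\supp(\gamma\cdot t)$.
Each block of $\omega-p_0$ sums to zero.
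So we may subtract from each block of $h$ its mean, and clear denominators.
Then $\ip{p_0,h}=0$, and $\lambda(z)\coloneqq\gamma^{-1}\diag(z^h)\gamma$ has the required properties.
\end{proof}

\subsection{Large characteristic}
\begin{proof}[Proof of Theorem~\ref{thm:prime}]
Let $r\coloneqq\SR_{\FF_q}(t)$.
By~\eqref{eq:output}, it suffices to show that $\tau^*(t)\le r/(1-\kappa)$.

Modulo $q$, the tensor vanishes on a product of subspaces of codimensions $r_i$, with $\sum_ir_i=r$.
Their preimages are lattices $\Lambda_i\subseteq\ZZ^{n_i}$ of index $q^{r_i}$, and $t(\Lambda_1,\dots,\Lambda_d)\subseteq q\ZZ$.
Let the rows of $\gamma^{(i)}$ be linearly independent vectors attaining the successive minima $\lambda_{ij}$ of $\Lambda_i$.

The dual lattice $\Lambda_i^*$ contains $\ZZ^{n_i}$ with index $q^{r_i}$.
So each of its sublattices, of any rank, has covolume at least $q^{-r_i}$.
By Hadamard's inequality, the product of the first $k$ minima of $\Lambda_i^*$ is at least $q^{-r_i}$.
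By~\eqref{eq:transference}, the product of the $k$ largest numbers $\lambda_{ij}/n$ is at most $q^{r_i}$, for every $k$.
Thus the numbers $w_{ij}\coloneqq\max(\log(\lambda_{ij}/n),0)$ satisfy $\sum_{i,j}w_{ij}\le r\log q$.

If the entry $(j_1,\dots,j_d)$ of $\gamma\cdot t$ is nonzero, then it is a nonzero multiple of $q$, so $q\le\norm t\prod_i\lambda_{ij_i}$.
Hence
\[
\sum_iw_{ij_i}\ge\log q-\log(n^d\norm t)=(1-\kappa)\log q .
\]
So $w/((1-\kappa)\log q)$ is feasible for $\tau^f(\gamma\cdot t)$, and its value is at most $r/(1-\kappa)$.
\end{proof}

\end{document}
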